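# Sharp High Probability Bounds for Random Coordinate Updates of Averaged Operators with Bounded Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider averaged, possibly time-varying operators with range in a compact convex set, applied with random coordinate updates and sub-Weibull errors. Such updates can move the iterate away from the fixed points. Bastianello, Madden, Carli and Dall'Anese left open how to bound the cumulative fixed point residual in high probability when this happens. We prove such a bound and a matching lower bound. The confidence level $1-\delta$ affects only the transient term, in a way that depends on how the agents are correlated within an iteration. With $t=\log(4/\delta)$, no errors and sufficiently many agents, the worst-case transient has order $t$ for independent agents, $t^{3/2}$ for agents that toss independent fair coins behind an unreliable coordinator, and $t^2/\log t$ over all correlations. A static contraction attains the last order. The lower bounds assume an averaging parameter above $1/2$, equal update probabilities $p\le 1/4$, small $\delta$, a horizon of at least $t/p$, and a drift of at most $p$ times the diameter of the set. Constants depend only on the averaging parameter, the tail parameter and the ratio of the update probabilities.

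## I. Introduction

In federated learning and distributed optimization, only some agents take part in each iteration, their computations are inexact, and their data change over time. Their failures are also often correlated, for example because they share a coordinator. Many algorithms in this setting have the form
$$
x_i^{\ell+1}=(1-u_i^\ell)\,x_i^\ell+u_i^\ell\,(T_i^\ell x^\ell+e_i^\ell),\qquad i=1,\dots,n, \tag{1}
$$
where $T^\ell$ is an averaged operator, $u_i^\ell\in\{0,1\}$ tells whether agent $i$ is active, and $e^\ell$ is an error. Performance over $L$ iterations is measured by the cumulative fixed point residual
$$
R_L=\sum_{\ell=0}^{L-1}\|x^\ell-T^\ell x^\ell\|^2 .
$$

Almost sure and mean-square results for random coordinate updates are given in [2]–[4]. Time-varying averaged operators are studied in [5], and residual bounds in expectation for stochastic Krasnosel'skiĭ–Mann iterations in [6]. High probability bounds under sub-Weibull noise are known for gradient and mirror descent methods [7], [8], and for contractive methods in which one Bernoulli variable activates the whole vector [9]. For contractive stochastic approximation with diminishing step sizes, expansive realizations are known to make the tails heavier [10], [11].

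The closest work is that of Bastianello, Madden, Carli and Dall'Anese [1], whose framework we adopt. They bound the mean of $R_L$ [1, Prop. 2]. Their high probability bound [1, Prop. 4] requires every realization of the random update to satisfy an averagedness inequality. This excludes *expansion*, that is, an update that increases the distance from the fixed point. In [1, Sec. V-B] they leave the case with expansion open.

**Contributions.**

1. We bound $R_L$ in high probability for operators with bounded range, with no hypothesis on individual realizations (Proposition 1). The part of the bound that grows with $L$ does not depend on $\delta$.
2. In the parameter range given in the abstract, we show that the bound is sharp up to a constant. This holds simultaneously in the confidence level, horizon, number of agents, update probability, diameter, error size and drift (Proposition 2).
3. We show that correlation among agents changes the dependence on $t=\log(4/\delta)$. Without errors and with many agents, the worst case is exactly of order $t^2/\log t$, and it occurs for a static contraction of any prescribed modulus (Corollary 1).

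The main new tool is a moment inequality for a vector whose blocks were written at different times (Lemma 4). It holds under any correlation among agents. Its growth rate $q/\log q$ is familiar from Rosenthal's inequality for independent summands [12]. We also use the weighted norm of [1], [2], [4], and the standard device of absorbing the variance of a martingale into the quantity being bounded [13], [14].

**Organization.** Section II collects preliminaries and Section III states the framework. Section IV presents and discusses the results, which are proved in the appendices.

## II. Preliminaries

Let $\mathbb H=\mathbb H_1\oplus\dots\oplus\mathbb H_n$ be a direct sum of separable real Hilbert spaces. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the parameters $\alpha,\theta,\kappa$ introduced below.

### A. Operators

**Definition 1 (Averaged).** An operator $T$ is $\alpha$-averaged, $\alpha\in(0,1)$, if $(T-(1-\alpha)I)/\alpha$ is non-expansive.

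We use the following standard facts [15]. If $T$ is $\alpha$-averaged and $T\bar x=\bar x$, then
$$
\|Tx-\bar x\|^2\le\|x-\bar x\|^2-\omega\|x-Tx\|^2,\qquad \omega=\frac{1-\alpha}{\alpha}. \tag{2}
$$
Averagedness is preserved when $\alpha$ increases. A $\zeta$-contraction is $(1+\zeta)/2$-averaged, and a non-decreasing $1$-Lipschitz function on $\mathbb R$ is $1/2$-averaged. A non-expansive map into a non-empty compact convex set has a non-empty compact fixed set.

**Lemma 1 (Kirszbraun [16]).** A $\zeta$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a $\zeta$-Lipschitz extension to $\mathbb R^n$.

### B. Probability

**Definition 2 (Sub-Weibull [1], [17]).** A random variable $W$ is $\mathrm{subW}(\theta,\nu)$ if $\mathbb E[|W|^q]^{1/q}\le\nu q^\theta$ for all $q\ge1$.

**Lemma 2 (From moments to quantiles).** Let $\psi$ be non-decreasing on $[1,\infty)$, with $\psi(1)=1$ and $\psi(vt)\le v^{1+\theta}\psi(t)$ for $v,t\ge1$. Suppose that $W\ge0$ and $\mathbb E[W^q]\le N\psi(q)^q$ for all integers $q\ge1$. Then for $t\ge1$, with probability at least $1-\exp(-t)$,
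$$
W\le C\,(\psi(t)+N/t).
$$

*Proof.* Let $\Lambda=\log(1+N)$ and $q=\lceil t+\Lambda\rceil$. By Markov's inequality, $\mathbb P[W>3\psi(q)]\le N3^{-q}\le\exp(-t)$. If $\Lambda\le t$, then $q\le3t$ and $\psi(q)\le3^{1+\theta}\psi(t)$. Otherwise $q\le3\Lambda$ and $t\psi(q)\le\Lambda(3\Lambda)^{1+\theta}\le CN$. ∎

## III. Framework

Let $\mathcal F_\ell$ be generated by $u^h,e^h$ for $h<\ell$. Let $U^\ell$ be the projection onto the blocks that are active at time $\ell$.

**Assumption 1 (Stochastic framework).**

- (i) The vectors $u^\ell\in\{0,1\}^n$ have a common law, and $u^\ell$ is independent of $(\mathcal F_\ell,e^\ell)$. The probabilities $p_i=\mathbb P[u_i^\ell=1]$ lie in $[p,\kappa p]$, with $p>0$.
- (ii) Conditionally on $\mathcal F_\ell$, $\|e^\ell\|^2$ is $\mathrm{subW}(\theta,\nu^2)$, with $\theta,\nu\ge0$.

**Assumption 2 (Averaged set-up).** The set $\mathbb D\subset\mathbb H$ is compact and convex, has diameter at most $D>0$, and contains the deterministic initial point $x^0$.

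- (i) The operators $T^\ell:\mathbb H\to\mathbb D$ are deterministic and $\alpha$-averaged, with $\alpha\in(1/2,1)$.
- (ii) For $\ell\ge1$, every fixed point of $T^\ell$ is within distance $\sigma$ of the fixed set of $T^{\ell-1}$.

*1) Update model.* As in [1], agents may be correlated within an iteration, and all of them may be idle at once. We distinguish three classes of laws and attach a function $m(t)$, $t\ge1$, to each.

| Class | Law of $u^\ell$ | $m(t)$ |
|---|---|---|
| (I) independent | $u_1,\dots,u_n$ are independent | $1$ |
| (O) outages | $u_i=v_0v_i$ for independent $v_0\sim\mathrm{Ber}(2p)$ and $v_1,\dots,v_n\sim\mathrm{Ber}(1/2)$ | $\min\{n,\sqrt t\}$ |
| (G) general | arbitrary | $\min\{n,\,t/(1+\log t)\}$ |

In class (O), $v_0$ tells whether the coordinator is available.

*2) Additive error model.* Errors may be biased and may depend on the past. In particular, Assumption 1 covers the i.i.d. errors of [1, Assumption 4].

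*3) Operators.* In [1] the operators map $\mathbb D$ to itself. However, errors can take the iterate out of $\mathbb D$, and so can coordinate updates when $\mathbb D$ is not a product set. We therefore define the operators on all of $\mathbb H$. This covers the case that motivates compactness in [1], an operator that ends with a projection onto $\mathbb D$. Remark 1 treats iterates that are known to stay in $\mathbb D$.

## IV. High Probability Analysis

For $\delta\in(0,1)$, set
$$
t=\log\frac4\delta,\qquad \psi_\theta(t)=t^\theta\,m(t)^{\max\{1-\theta,\,0\}},\qquad \Phi=\Big(\nu+\frac\sigma p\Big)\Big(D+\nu+\frac\sigma p\Big),
$$
and
$$
Q=L\Phi+\frac tp\Big(D^2m(t)+\nu^2\psi_\theta(t)\Big). \tag{3}
$$

### A. Main results

**Proposition 1 (Upper bound).** Let Assumptions 1 and 2 hold, with a law in class (I), (O) or (G) and the corresponding $m$. Then for every $L\ge1$ and $\delta\in(0,1)$,
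$$
\mathbb P[R_L\le CQ]\ge1-\delta .
$$

*Proof.* See Appendix B. ∎

**Proposition 2 (Lower bound).** Fix one of the three classes, $\alpha\in(1/2,1)$ and $\theta\ge0$. Let
$$
n\ge1,\quad 0<p\le\tfrac14,\quad D>0,\quad\nu\ge0,\quad0\le\sigma\le pD,\quad0<\delta\le10^{-5},\quad L\ge t/p .
$$
There is an instance in that class satisfying Assumptions 1 and 2 for which
$$
\mathbb P[R_L\ge cQ]>\delta .
$$
It has $\mathbb H_i=\mathbb R$, $p_i=p$, and i.i.d. errors independent of the activations. The constant $c$ depends only on $\alpha$ and $\theta$.

*Proof.* See Appendix C. ∎

### B. Corollaries

**Corollary 1 (Without additive errors).** Let $\zeta\in(0,1)$, $0<p\le1/4$ and $n\ge1$, and let $\mathbb D\subset\mathbb R^n$ be the ball of diameter $D$ centered at $x^0=0$. There are a static $\zeta$-contraction $T:\mathbb R^n\to\mathbb D$ and an activation law with $p_i=p$ with the following property. Without errors, and for every $\delta\le10^{-5}$, the $(1-\delta)$-quantile of $\sum_{\ell\ge0}\|x^\ell-Tx^\ell\|^2$ equals
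$$
\frac{D^2}{p}\,t\,\min\Big\{n,\frac{t}{1+\log t}\Big\}
$$
up to factors that depend only on $\zeta$.

*Proof.* Take $\alpha=(1+\zeta)/2$. The class (G) instance of Appendix C-C does not depend on $\delta$ or $L$, and it gives the lower bound. For the upper bound, let $L\to\infty$ in Proposition 1 with $\Phi=0$. ∎

**Corollary 2 (Almost sure bound).** Under Assumptions 1 and 2, $\limsup_{L\to\infty}R_L/L\le C\Phi$ almost surely.

*Proof.* Take $\delta=(L+1)^{-2}$ in Proposition 1 and apply the Borel–Cantelli lemma. ∎

### C. Discussion

*1) Comparison with the earlier bound.* In [1, Prop. 4], the factor $\log^\theta(2/\delta)$ multiplies both the transient and the asymptotic term. In (3) the asymptotic term is free of $\delta$. The transient, on the other hand, must become worse once expansion is allowed. By Corollary 1, no bound of the form "$\log^a(2/\delta)$ times the mean bound" holds uniformly in $n$ with $a<2$, even without errors.

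*2) Interpretation of $m$.* Informally, the iterate is assembled from blocks written at different times, and each time can contribute about $D^2$ to its squared distance from $\mathbb D$. Accumulating $k$ contributions has log-probability of order $-k^2$ in class (O), and at best $-k\log k$ in general. Thus $m$ is the number of contributions that can accumulate with probability $\delta$. A common outage can then freeze them for about $t/p$ iterations. For independent agents, the log-probability of freezing $k$ blocks is $k$ times that of freezing one, which cancels the gain.

*3) Relaxation.* It is suggested in [1, Sec. V-B] that relaxing the update removes expansion. Remark 2 shows that no relaxation chosen independently of the operator and of $\delta$ improves the worst-case order $t^2/\log t$.

*4) Scope.* The lower bounds concern iteration (1), not arbitrary algorithms. We have not optimized the constants, and the lower constant in Corollary 1 is exponentially small in $1/\zeta$. We do not determine whether the factor $m$ multiplying $D^2$ is needed when $\alpha=1/2$.

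## Appendix A. A Moment Inequality for Held Sequences

For a sequence $y=(y^h)$ in $\mathbb H$, define the *held sequence* $S^\ell y$ as follows. Its $i$-th block is $y_i^h$ for the last $h<\ell$ with $u_i^h=1$, and is zero if there is no such $h$.

For a set $A$ of agents, let $s(A)$ be the probability that at least one of them is active. Define
$$
\gamma_k=\max_{i_1,\dots,i_k}\ \prod_{a=2}^k\Big(1-\frac{s_{a-1}}{s_a}\Big),\qquad s_a=s(\{i_1,\dots,i_a\}).
$$
Then $\gamma_k\le\gamma_1=1$. A repeated index makes the product vanish, so $\gamma_k=0$ for $k>n$.

**Lemma 3.** In classes (O) and (G), for integers $1\le k\le q$ and $\beta\in[0,1]$,
$$
k^\beta\gamma_k^{1/q}\le C\,m(q)^\beta .
$$

*Proof.* The claim is clear if $k\le m(q)$ or $k>n$. Otherwise $m(q)<n$ and $k=v\,m(q)$ with $v>1$, and it suffices to show $v\gamma_k^{1/q}\le C$.

In class (G) we have $s_1\ge p$ and $s_k\le k\kappa p$. Using $1-z\le\log(1/z)$ and then the AM–GM inequality,
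$$
\gamma_k\le\Big(\frac{\log(\kappa k)}{k-1}\Big)^{k-1}\le\Big(\frac{2(1+\log\kappa)}{\sqrt k}\Big)^{k-1}\le C^k\exp\Big(-\frac{k(1+\log k)}2\Big).
$$
Since $k\ge q/(1+\log q)$, we have $1+\log k\ge(1+\log q)/2$. Also $k/q=v/(1+\log q)$ and $k\le q$. Hence $\gamma_k^{1/q}\le C\exp(-v/4)$.

In class (O), distinct indices give $s_a=2p(1-2^{-a})$, so $1-s_{a-1}/s_a\le2^{1-a}$. Thus $\gamma_k\le2^{-k(k-1)/2}$ and $\gamma_k^{1/q}\le\sqrt2\cdot2^{-v^2/2}$. In both classes $v\gamma_k^{1/q}$ is bounded. ∎

**Lemma 4 (Held sequences).** Let Assumption 1(i) hold, in class (O) or (G). Let $y^h$ be measurable with respect to $(\mathcal F_h,e^h)$, and let $I_h\in\{0,1\}$ be $\mathcal F_h$-measurable. Suppose that
$$
\mathbb E\big[\|y^h\|^{2j}\mid\mathcal F_h\big]\le I_h\,j^{\theta j}\qquad\text{for all integers } j\ge1 .
$$
Then, with $N=p\sum_{h<L}\mathbb E[I_h]$, every integer $q\ge1$ satisfies
$$
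\mathbb E\Big[\max_{\ell\le L}\|S^\ell y\|^{2q}\Big]\le N\,(C\psi_\theta(q))^q .
$$

*Proof.* **Step 1: expansion.** Let $\chi_i(h,\ell)=u_i^h\prod_{h<j<\ell}(1-u_i^j)$, which is non-increasing in $\ell>h$. Then
$$
\|S^\ell y\|^2=\sum_{h<\ell}Z_{h,\ell},\qquad Z_{h,\ell}=\sum_i\|y_i^h\|^2\chi_i(h,\ell)\le\|y^h\|^2 .
$$
Put $w_i^h(j)=\|y^h\|^{2j-2}\|y_i^h\|^2$. Then $Z_{h,\ell}^{\,j}\le\sum_iw_i^h(j)\chi_i(h,\ell)$ and $\sum_iw_i^h(j)=\|y^h\|^{2j}$. The multinomial theorem gives
$$
\max_{\ell\le L}\|S^\ell y\|^{2q}\le\sum_{k=1}^q\ \sum_{\substack{q_1+\dots+q_k=q\\ q_a\ge1}}\binom q{q_1,\dots,q_k}\Sigma_k , \tag{4}
$$
where, for a fixed composition $(q_1,\dots,q_k)$ and $1\le b\le k$,
$$
\Sigma_b=\sum_{h_1<\dots<h_b<L}\ \sum_{i_1,\dots,i_b}G_{k-b}(\{i_1,\dots,i_b\})\prod_{a=1}^bw_{i_a}^{h_a}(q_a)\,\chi_{i_a}(h_a,h_b+1).
$$
Here $G_0=1$, and for non-empty $A$,
$$
G_j(A)=\max_i\frac{s(A\cup\{i\})-s(A)}{s(A)}\,G_{j-1}(A\cup\{i\}).
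$$

**Step 2: removing the last time.** Fix $b<k$, the times $h_1,\dots,h_b$ and the indices $i_1,\dots,i_b$, and let $A=\{i_1,\dots,i_b\}$. The corresponding product in $\Sigma_b$ is $\mathcal F_{h_b+1}$-measurable. In $\Sigma_{b+1}$, its coefficient $G_{k-b}(A)$ is replaced by
$$
\sum_{h_b<h<L}\mathbf 1\{A\text{ is inactive at times }h_b+1,\dots,h\}\sum_iw_i^h(q_{b+1})\,u_i^h\,G_{k-b-1}(A\cup\{i\}).
$$
Given $(\mathcal F_h,e^h)$, the probability that $i$ is active and all of $A$ is inactive at time $h$ is $s(A\cup\{i\})-s(A)$. Condition first on $(\mathcal F_h,e^h)$, then on $\mathcal F_h$, and then on $\mathcal F_{h_b+1}$. The conditional mean of the new coefficient is at most
$$
\sum_{h>h_b}(1-s(A))^{h-h_b-1}\,s(A)\,G_{k-b}(A)\,q_{b+1}^{\theta q_{b+1}}=G_{k-b}(A)\,q_{b+1}^{\theta q_{b+1}} .
$$
Thus $\mathbb E[\Sigma_{b+1}]\le q_{b+1}^{\theta q_{b+1}}\mathbb E[\Sigma_b]$. In the same way,
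$$
\mathbb E[\Sigma_1]\le q_1^{\theta q_1}\,\frac Np\,\max_ip_iG_{k-1}(\{i\}).
$$
Unrolling the definition of $G_{k-1}$, the last maximum equals, for some $i_1,\dots,i_k$,
$$
s_1\prod_{a=2}^k\frac{s_a-s_{a-1}}{s_{a-1}}=s_k\prod_{a=2}^k\Big(1-\frac{s_{a-1}}{s_a}\Big)\le k\kappa p\,\gamma_k .
$$
Therefore $\mathbb E[\Sigma_k]\le\kappa kN\gamma_k\prod_aq_a^{\theta q_a}$.

**Step 3: summation.** Let $\beta=\max\{1-\theta,0\}$, and let $M\in[1,k^q]$ be the multinomial coefficient in (4). Since $j^j\le3^jj!$,
$$
M\prod_aq_a^{\theta q_a}\le3^{\theta q}(q!)^\theta M^{1-\theta}\le(3q)^{\theta q}k^{\beta q}.
$$
There are fewer than $2^q$ compositions of $q$. The mean of (4) is therefore at most
$$
N\kappa q\,2^q(3q)^{\theta q}\max_{k\le q}\gamma_kk^{\beta q},
$$
and Lemma 3 concludes the proof. ∎

In every class, $\psi_\theta$ satisfies the hypotheses of Lemma 2, and $\psi_0=m$.

## Appendix B. Proof of Proposition 1

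### A. Energy inequality

Working backwards from time $L-1$, Assumption 2(ii) provides fixed points $\bar x^\ell$ of $T^\ell$ with $\|\bar x^\ell-\bar x^{\ell-1}\|\le\sigma$. Write
$$
r^\ell=x^\ell-T^\ell x^\ell,\qquad z^\ell=T^\ell x^\ell-\bar x^\ell,\qquad\|x\|_*^2=\sum_i\frac{\|x_i\|^2}{p_i},
$$
and note that $\|z^\ell\|\le D$. Define
$$
d_i^\ell=\|z_i^\ell\|^2-\|z_i^\ell+r_i^\ell\|^2,\qquad
\mu_\ell=\sum_i\Big(\frac{u_i^\ell}{p_i}-1\Big)d_i^\ell,\qquad
g_\ell=\sum_i\frac{u_i^\ell}{p_i}\big(2\|z_i^\ell\|\|e_i^\ell\|+\|e_i^\ell\|^2\big).
$$
By (2), $\sum_id_i^\ell\le-\omega\|r^\ell\|^2$, where $\omega\in(0,1)$. Hence (1) gives
$$
\|x^{\ell+1}-\bar x^\ell\|_*^2\le\|x^\ell-\bar x^\ell\|_*^2-\omega\|r^\ell\|^2+\mu_\ell+g_\ell .
$$
For $1\le\ell<L$, convexity and Young's inequality give
$$
\|x^\ell-\bar x^\ell\|_*^2-\|x^\ell-\bar x^{\ell-1}\|_*^2\le\frac{2\sigma}p(\|r^\ell\|+D)\le\frac\omega2\|r^\ell\|^2+C\Phi .
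$$
Summing both inequalities over time,
$$
\frac\omega2R_L\le\frac{D^2}p+CL\Phi+\sum_{\ell<L}(\mu_\ell+g_\ell). \tag{5}
$$
We have $\mathbb E[\mu_\ell\mid\mathcal F_\ell]=0$ and $\mathbb E[g_\ell\mid\mathcal F_\ell]\le2D\nu+\nu^2\le2\Phi$. In particular,
$$
\mathbb E[R_L]\le C\,(D^2/p+L\Phi). \tag{6}
$$

### B. A bound along the whole trajectory

Let $\rho_\ell=\|r^\ell\|$ in classes (O) and (G), and $\rho_\ell=\max_i\|r_i^\ell\|$ in class (I). We claim that, for $B=CpQ/t$ with $C$ large enough, the event
$$
(\rho_\ell+2D)^2\le B\quad\text{and}\quad(\|U^\ell e^\ell\|+D)^2\le B\qquad\text{for all }\ell<L \tag{7}
$$
has probability at least $1-2\exp(-t)$. Note that
$$
\frac{pQ}t=D^2m(t)+\nu^2\psi_\theta(t)+\frac{pL\Phi}t,\qquad \nu^2\le\Phi .
$$
The estimates on the errors below are trivial if $\nu=0$.

*Class (I).* We have
$$
\mathbb E\|U^\ell e^\ell\|^{2q}\le\mathbb E\big[\|e^\ell\|^{2q-2}\|U^\ell e^\ell\|^2\big]\le\kappa p\,(\nu^2q^\theta)^q .
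$$
Sum over $\ell<L$ and apply Lemma 2 with $N=\kappa pL$. With probability at least $1-\exp(-t)$,
$$
\max_{\ell<L}\|U^\ell e^\ell\|^2\le C\nu^2(t^\theta+pL/t).
$$
Each $x_i^\ell$ is a block of a point of $\mathbb D$ plus at most one applied error. Thus $\rho_\ell\le D+\max_{h<L}\|U^he^h\|$, and (7) follows.

*Classes (O) and (G).* Let $y^h=T^hx^h-x^0$. Then $\|y^h\|\le D$ and
$$
r^\ell=S^\ell y+S^\ell e-y^\ell . \tag{8}
$$
Apply Lemmas 4 and 2 to $e^h/\nu$ with $I_h=1$. With probability at least $1-\exp(-t)$,
$$
\max_{\ell\le L}\|S^\ell e\|^2\le C\nu^2\big(\psi_\theta(t)+pL/t\big). \tag{9}
$$
This also bounds $\|U^\ell e^\ell\|$, which is at most $\|S^{\ell+1}e\|$.

For $S^\ell y$ we count only the times at which it is already large. Let $I_h=\mathbf 1\{\|S^hy\|>2D\}$ and $\tilde y^h=I_hy^h$. If $I_h=1$, then (8) gives $\|r^h\|+\|S^he\|>D$. So
$$
D^2I_h\le2\|r^h\|^2+2\|S^he\|^2 .
$$
Moreover $\mathbb E\|S^he\|^2\le\sum_{j\ge0}\kappa p(1-p)^j\nu^2=\kappa\nu^2$. By (6), the number $N=p\sum_{h<L}\mathbb E[I_h]$ satisfies $D^2N\le C(D^2+pL\Phi)$. Apply Lemmas 4 and 2 to $\tilde y^h/D$, with tail parameter $0$. With probability at least $1-\exp(-t)$,
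$$
\max_{\ell\le L}\|S^\ell\tilde y\|^2\le C\big(D^2m(t)+pL\Phi/t\big). \tag{10}
$$

Given $\ell\ge1$, let $h<\ell$ be the last time with $I_h=0$. It exists because $I_0=0$. The blocks of $S^\ell y$ written after time $h$ agree with those of $S^\ell\tilde y$. The other blocks agree with those of $S^{h+1}y$, and $\|S^{h+1}y\|^2\le\|S^hy\|^2+\|y^h\|^2\le5D^2$. Hence
$$
\|S^\ell y\|^2\le5D^2+\|S^\ell\tilde y\|^2 .
$$
Together with (8)–(10), this proves (7).

### C. Concentration

Let $\lambda=\omega p/(4B)$, and let $J_\ell$ be the $\mathcal F_\ell$-measurable indicator of $(\rho_\ell+2D)^2\le B$. We show that
$$
\mathbb E[\exp(\lambda J_\ell\mu_\ell)\mid\mathcal F_\ell]\le\exp\Big(\frac{\lambda^2B\|r^\ell\|^2}p\Big)=\exp\Big(\frac{\lambda\omega}4\|r^\ell\|^2\Big). \tag{11}
$$
We may assume $J_\ell=1$. We use
$$
|d_i^\ell|\le\|r_i^\ell\|(\|r_i^\ell\|+2\|z_i^\ell\|),\qquad\Big|\frac{u_i^\ell}{p_i}-1\Big|\le\frac1p,\qquad\mathbb E\Big(\frac{u_i^\ell}{p_i}-1\Big)^2\le\frac1p,
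$$
and the inequality $\exp(v)\le1+v+v^2$ for $|v|\le1$.

In classes (O) and (G), $\sum_i|d_i^\ell|\le\sqrt B\|r^\ell\|\le B$. Thus $|\lambda\mu_\ell|\le1$, and Minkowski's inequality gives $\mathbb E[\mu_\ell^2\mid\mathcal F_\ell]\le B\|r^\ell\|^2/p$. This yields (11). In class (I), $|d_i^\ell|\le\sqrt B\|r_i^\ell\|\le B$. The same argument applies to each summand of $\mu_\ell$, and the summands are conditionally independent, so (11) follows by multiplication.

Iterating (11) and applying Markov's inequality, with probability at least $1-\exp(-t)$,
$$
\sum_{\ell<L}J_\ell\mu_\ell\le\frac\omega4R_L+\frac{4Bt}{\omega p}. \tag{12}
$$
Next let $g'_\ell=\min\{g_\ell,B/p\}$. Since $\exp(v)\le1+2v$ on $[0,1]$, we have $\mathbb E[\exp(pg'_\ell/B)\mid\mathcal F_\ell]\le\exp(4p\Phi/B)$. So, with probability at least $1-\exp(-t)$,
$$
\sum_{\ell<L}g'_\ell\le4L\Phi+\frac{Bt}p. \tag{13}
$$

On the event (7), every $J_\ell$ equals $1$, and $g_\ell\le(\|U^\ell e^\ell\|+D)^2/p\le B/p$, so $g'_\ell=g_\ell$. The events (7), (12) and (13) hold together with probability at least $1-4\exp(-t)=1-\delta$. Substituting into (5) gives $R_L\le CQ$. ∎

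**Remark 1 (Iterates that stay in $\mathbb D$).** Suppose that $x^\ell\in\mathbb D$ for all $\ell$, as happens for a product set without errors. Then $\|r^\ell\|\le D$ and $\|U^\ell e^\ell\|=\|U^\ell(x^{\ell+1}-T^\ell x^\ell)\|\le D$, so (7) holds with $B=9D^2$. For every activation law, $R_L\le C(L\Phi+D^2t/p)$ with probability at least $1-\delta$. The operators then need to be defined only on $\mathbb D$.

## Appendix C. Proof of Proposition 2

Here $t\ge12$, and we write $m=m(t)$. Since $\sigma\le pD$, we have $\Phi\le\nu^2+3D\nu+2D\sigma/p$. So $Q$ is at most a constant times the largest of
$$
\frac tp\nu^2\psi_\theta(t),\qquad\frac tpD^2m,\qquad L\nu^2,\qquad LD\nu,\qquad\frac{LD\sigma}p,
$$
and it suffices to give an instance for each term. Throughout, $x^0=0$. An agent that a construction does not use has zero operator and zero error. This preserves $\alpha$-averagedness, since the zero map is $1/2$-averaged.

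### A. The activation law and a rare event

For class (G), draw the following independently at every step: $v_0\sim\mathrm{Ber}(2p)$, a fair coin, and an integer $J\ge1$ with $\mathbb P[J=j]=1/(j(j+1))$. If $v_0=0$, no agent is active. Otherwise the coin chooses between the active sets $\{i\le n:i=J\}$ and $\{i\le n:i\ne J\}$. Then $p_i=p$ for all $i$. In classes (G) and (O), call a step with $v_0=1$ a *round*.

Fix an integer $k$ with
$$
1\le k\le k_*:=\max\{1,\lfloor m/16\rfloor\},
$$
and note that $k_*\ge m/32$. Put $n'=n$ in class (G) and $n'=k$ in class (O). The constructions use only the first $n'$ agents. In class (I), take $k=n'=1$. Only the sequence $u_1^\ell$ then matters, and it has the same law as in class (O), so the argument for class (O) applies.

Attach to each step an independent copy $J'$ of $J$ and an independent standard exponential variable $W$. Let $\mathcal E$ be the intersection of three independent events:

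- (a) The $k$-th round occurs within the first $k/p$ steps, and the next $\lfloor t/(16p)\rfloor$ steps are not rounds.
- (b) For $j=1,\dots,k$, in the $j$-th round agent $j$ is the only active agent among the first $n'$, and $J'=j$.
- (c) In each of the first $k$ rounds, $W\ge t/(4k)$.

The waiting time for $k$ rounds has mean $k/(2p)$, and $1-2p\ge\exp(-4p)$. So (a) has probability at least $\frac12\exp(-t/4)$. Event (c) has probability $\exp(-t/4)$. The probability of (b) is at least
$$
\prod_{j\le k}\frac1{2j^2(j+1)^2}\ge(2k)^{-4k}\ \text{ in class (G)},\qquad
\prod_{j\le k}\frac{2^{-k}}{j(j+1)}\ge\exp(-3k^2)\ \text{ in class (O)}.
$$
Both bounds are at least $\exp(-t/4)$. This follows from $t\ge12$ if $k=1$, and from $k\le m/16$ otherwise. Therefore
$$
\mathbb P[\mathcal E]\ge\tfrac12\exp(-3t/4)>4\exp(-t)=\delta .
$$
On $\mathcal E$, the point produced by the $k$-th round remains the iterate for at least $t/(16p)$ consecutive indices. All of these are below $L$, because $k/p+t/(16p)<t/p$.

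### B. The term $t\nu^2\psi_\theta(t)/p$

Take $T^\ell=0$. Let $e^\ell$ have the single non-zero coordinate
$$
e^\ell_{J'}=\pm\,\nu\big(W/(1+\theta)\big)^{\theta/2},
$$
with an independent fair sign, and let $e^\ell=0$ if $J'>n'$. Assumption 1(ii) holds because
$$
\mathbb E[W^{\theta q}]=\Gamma(1+\theta q)\le(1+\theta q)^{\theta q}\le((1+\theta)q)^{\theta q}.
$$
On $\mathcal E$, the squared residual after the $k$-th round is at least $c\,\nu^2k^{1-\theta}t^\theta$. Choose $k=k_*$ if $\theta<1$, and $k=1$ otherwise. Then $R_L\ge c\,t\nu^2\psi_\theta(t)/p$ on $\mathcal E$.

### C. The term $tD^2m/p$

Let $\zeta=2\alpha-1$ and $K=\lceil6/\zeta\rceil$. We average tent functions over $K$ scales, as in the classical example of a function with peak value $1$ and small $H^{1/2}$ seminorm. On $\mathbb Z$, define
$$
f=\frac1K\sum_{b=0}^{K-1}f_b,\qquad f_b(i)=\max\{0,\,1-|i|/4^b\}.
$$
Then $f(0)=1$, and $f(i)\le1-1/K$ for $i\ne0$. In the $\ell^2$ norm, $\|f_b\|\le2^b$ and $\|f_b-f_b(\cdot-1)\|=\sqrt2\,2^{-b}$. Hence $\|f\|\le2^K$. Since $f_b\ge0$, every integer $d\ge1$ also satisfies
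$$
\|f-f(\cdot-d)\|\le\frac{\sqrt2}K\sum_{b\ge0}\min\{2^b,\,d\,2^{-b}\}\le\frac{4\sqrt2}K\sqrt d\le\frac6K\sqrt d . \tag{14}
$$

Let $a=2^{-K-1}D$, and let $\mathbb D$ be the ball of radius $D/2$ about the origin of $\mathbb R^{n'}$. For $j=0,\dots,n'$, let $\xi^j\in\mathbb R^{n'}$ have its first $j$ coordinates equal to $a$ and the others equal to $0$. Prescribe
$$
T\xi^j=a\,\big(f(i-j-1)\big)_{i=1}^{n'}\in\mathbb D .
$$
Since $\|\xi^{j+d}-\xi^j\|=a\sqrt d$, this map is $\zeta$-Lipschitz by (14). Extend it by Lemma 1 and compose it with the projection onto $\mathbb D$. The result is a static $\zeta$-contraction with range in $\mathbb D$, and it is therefore $\alpha$-averaged. Use it without errors.

Because $f(0)=1$, activating agent $j+1$ alone moves $\xi^j$ to $\xi^{j+1}$. On $\mathcal E$ with $k=k_*$, the $k$-th round therefore produces $\xi^k$. Each of the first $k$ coordinates of $\xi^k-T\xi^k$ is at least $a/K$. Thus, on $\mathcal E$,
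$$
R_L\ge\frac t{16p}\cdot\frac{a^2k}{K^2}\ge c\,\frac tp\,D^2m .
$$

**Remark 2 (Relaxed updates).** Suppose that an active agent moves to $(1-\lambda)x_i+\lambda T_ix$, for a fixed $\lambda\in(0,1)$. Take $K=\lceil6/(\lambda\zeta)\rceil$ and prescribe the values above at $\lambda\xi^j$ instead of $\xi^j$. The same event leads to $\lambda\xi^k$, whose residual is at least $\lambda a\sqrt k-D/2$. So the lower bound persists once $m$ is large enough, with constants depending on $\lambda$ and $\zeta$.

### D. The terms proportional to $L$

These instances use only agent $1$ and the set $\mathbb D=[0,D]$, so they are available in all three classes. Every operator is non-decreasing and $1$-Lipschitz. Let $P=\lceil1/p\rceil$. A window of $P$ steps contains an update with probability at least $1/2$, and contains none with probability at least $\exp(-2pP)>1/13$.

*The term $L\nu^2$.* Take $T^\ell=0$ and $e^\ell=\nu$. With probability at least $1/2$ there is an update in the first $P$ steps, and then $R_L\ge(L-P)\nu^2\ge L\nu^2/2$. This also covers the term $LD\nu$ when $\nu>D$.

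The last two instances repeat a cycle with two phases. The first phase ends with $x\ge D$ with probability at least $1/2$. The second phase applies $T^\ell=0$ for $P$ steps.

*First phase for $LD\nu$, with $0<\nu\le D$.* Let $e^\ell=\nu$ at all times, so that $x^\ell\ge0$. Apply
$$
T^\ell x=\Big(1-\frac\nu{2D}\Big)\operatorname{proj}_{[0,D]}x
$$
for $\lceil2k'/p\rceil$ steps, where $k'=\lceil2D/\nu\rceil$. Each update raises $x$ by at least $\nu/2$ while $x\le D$, and keeps it at least $D$ afterwards. By Markov's inequality, $k'$ updates occur with probability at least $1/2$. The only fixed point is always $0$. The cycle has length at most $L_0=8D/(p\nu)$.

*First phase for $LD\sigma/p$, with $\sigma>0$.* Let $e^\ell=0$ and $M=\lceil D/\sigma\rceil$. Apply, in this order, the projections onto

- $\{jD/M\}$, for $j=1,\dots,M$;
- $\{D\}$, for $P$ steps;
- $[D-jD/M,\,D]$, for $j=1,\dots,M$.

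Assumption 2(ii) holds throughout the cycle and between cycles. An update during the middle stage sets $x=D$, and the last stage keeps this value. The cycle has length at most $L_0=8D/\sigma$.

*Conclusion.* In both instances the target term equals $8LD^2/(pL_0)$. If $L<L_0$, it is at most $8D^2/p$ and is covered by Appendix C-C. Otherwise there are at least $L/(2L_0)$ complete cycles.

With probability at least $1/26$, a given cycle enters its second phase with $x\ge D$ and has no update in that phase. It then contributes at least $D^2/p$ to $R_L$. The fraction of such cycles lies in $[0,1]$ and has mean at least $1/26$, so it is at least $1/52$ with probability at least $1/52>\delta$. On this event, $R_L\ge cLD^2/(pL_0)$. ∎
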